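\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\data}{\mathcal{D}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\infl}{\mathcal{E}}
\newcommand{\Gain}{\mathsf{G}}
\newcommand{\Nmin}{N_\wedge}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Rmax}{R_{\max}}

\title{Every Path Counts: Safe Policy Improvement\\ With Optimal Gains at Every Data Set Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe policy improvement (SPI) asks for a policy that reliably outperforms the behavior policy of a fixed data set. Standard methods change that policy only where a count threshold is met, and their guarantees call for millions of samples per state-action pair. We show that no threshold is needed. We prove that replaying the actions of the successful paths, state by state and in order, never loses performance in expectation. This holds in every MDP and for every data set size, and the expected gain is positive from the first path whenever the actions of the behavior policy leave room for improvement. Mixing $B$ replay policies bounds the loss by $\log(1/\delta)/B$ with probability $1-\delta$, independently of the numbers of states and actions and of the horizon. Replay is also minimax optimal. If the action choices of the behavior policy explain a variance $\infl$ of the outcome, the best gain that any algorithm can guarantee from $n$ paths is $\Theta(\min\{\infl,n\infl^2/|S|\})$, and replay attains it up to an absolute constant. Finally, if some policy covered by the data is better by $\Delta$, we show that the best gain is $\Theta(\min\{\Delta^2n/|S|,\Delta^2\sqrt{n/|S|},\Delta\})$ for fixed horizon, coverage and number of actions. This gain, too, is attained without expected loss on any instance.
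\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{Markov decision process} (MDP) describes an agent whose actions have random effects, and \emph{reinforcement learning} (RL) seeks good decisions when these effects are known only through data. In \emph{offline} RL, the data has been collected in advance by a \emph{behavior policy}, and no more can be gathered.

\emph{Safe policy improvement} (SPI) adds a requirement: with probability $1-\delta$, the new policy may fall short of the behavior policy by at most $\zeta$~\cite{Thomas15,Petrik16}. The standard algorithm, SPI with baseline bootstrapping (SPIBB), keeps the behavior policy at every state-action pair with fewer than $\Nmin$ samples~\cite{Laroche19}. Much effort has gone into lowering this threshold. Wienh\"oft et al.~\cite{Wienhoft23} give a threshold that is logarithmic in the number of states, and Engelen et al.~\cite{Engelen26} tighten the resulting guarantee. Yet the former report that a model with a hundred states still calls for more than ten million samples per pair. In practice the threshold is tuned by hand, and the guarantee is lost. Pessimistic offline RL does not fill this gap, since its bounds say nothing until the data set is large compared to the state space~\cite{Rashidinejad21,Li24}.

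Behind the work on thresholds lies a more basic question. \emph{Given a data set of a certain size, possibly much smaller than the state space, how much improvement can be obtained safely?}

\paragraph{Contributions.}
We normalize performance to a success probability, which covers discounted, finite-horizon and undiscounted reachability objectives. Our results are the following.
\begin{enumerate}
\item \emph{Safety without a threshold.} The \emph{replay policy} repeats, in each state, the actions that the successful paths took there. It acts on a single observation. Nevertheless, its expected performance is never below that of the behavior policy, even in MDPs with cycles (Theorem~\ref{thm:log}). A mixture $\pi_I$ of $B$ replay policies, built from $m$ paths each, satisfies
\[
\rho(\pi_I)\ \ge\ \rho(\pi_b)+\Gamma_m-\frac{\log(1/\delta)}{B}
\]
with probability $1-\delta$, for an explicit gain $\Gamma_m\ge0$ (Theorem~\ref{thm:spi}). The loss term contains no parameter of the MDP.

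\item \emph{The optimal gain at every data set size.} Let $\infl$ be the variance of the outcome that is explained by the action choices of the behavior policy. The best expected gain that can be guaranteed from $n$ paths is $\Theta(\min\{\infl,n\infl^2/|S|\})$, and replay attains it (Theorem~\ref{thm:influence}). The constants are absolute, and there are no logarithmic or horizon factors.

\item \emph{The learning curve under coverage.} Suppose a policy with coverage coefficient $C$ is better by $\Delta$. For horizon $H$ and $n\le|S|/H$, the optimal gain is $\Theta(n\Delta^2/(C^2|S|))$ with absolute constants, and replay attains it. For fixed $H$, $C$ and $|A|$ we determine the optimal gain for all $n$ (Theorem~\ref{thm:coverage}).
\end{enumerate}
Our impossibility results apply to all algorithms, safe or not. Forbidding expected loss therefore costs only a constant factor of the guaranteed gain.

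The proofs do not estimate a model. They couple the data and the deployed policy through shared sequences of actions in a transformed MDP (Section~\ref{sec:replay}). Section~\ref{sec:guarantees} derives the guarantees and their optimality, and Section~\ref{sec:example} gives examples and limitations.

\section{Preliminaries}\label{sec:prelim}

We write $\mathrm{Dist}(X)$ for the set of probability distributions over a finite set $X$. Logarithms are natural.

\begin{definition}[MDP]
An MDP is a tuple $M=(S,A,\iota,P)$ with finite sets $S$ of states and $A$ of actions, an initial state $\iota\in S$, and a partial transition function $P\colon S\times A\rightharpoonup\mathrm{Dist}(S\cup\{\top,\bot\})$.
\end{definition}

A \emph{path} $\langle s_0,a_0,s_1,\dots\rangle$ ends when it reaches $\top$ or $\bot$, and it is \emph{successful} if it reaches $\top$. Policies may use randomization and the history of the current path. The \emph{performance} $\rho(\pi)$ is the probability that the path of $\pi$ from $\iota$ is successful. An MDP has \emph{horizon} $H$ if all paths end within $H$ steps. Such an MDP is acyclic. We assume a finite horizon only where we say so.

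Discounted rewards reduce to this model in a standard way~\cite{Toussaint06}. Given rewards $R(s,a)\in[-\Rmax,\Rmax]$ and a discount factor $\gamma$, end the path after each action with probability $1-\gamma$. Declare it successful with probability $(\Rmax+R(s,a))/(2\Rmax)$, where $(s,a)$ is its last pair. With $\Vmax=\Rmax/(1-\gamma)$, every policy then satisfies
\begin{equation}\label{eq:discount}
\Exp\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big]=\Vmax\,(2\rho(\pi)-1).
\end{equation}
The learner can cut and label recorded paths in this way.\footnote{If only $T$ steps of each of $n$ paths are recorded, all cuts fall within the records except with probability $n\gamma^T$. This amount is then added to $\delta$ and subtracted from the expected gain.}

\section{Safe Policy Improvement}\label{sec:spi}

An \emph{instance} consists of an MDP with unknown $P$ and a known memoryless behavior policy $\pi_b$ under which paths end almost surely. We write $\rho_b=\rho(\pi_b)$. The data set $\data$ is a list of $n$ independent paths of $\pi_b$. An algorithm maps $\data$ to a policy $\pi_I$, and its \emph{gain} is $\Exp[\rho(\pi_I)]-\rho_b$.

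\begin{definition}[Safety]
An algorithm is \emph{$(\zeta,\delta)$-safe} if $\prob(\rho(\pi_I)\ge\rho_b-\zeta)\ge1-\delta$ on every instance. It is \emph{lossless} if its gain is nonnegative on every instance and for every $n$.
\end{definition}

Returning $\pi_b$ satisfies both conditions, so safety matters only together with a gain. For a class $\mathcal M$ of instances, the \emph{minimax gain} is
\[
\Gain_n(\mathcal M)=\sup_{\text{algorithms}}\ \inf_{(M,\pi_b)\in\mathcal M}\ \big(\Exp[\rho(\pi_I)]-\rho_b\big).
\]
The supremum ranges over all randomized algorithms. They may know $\mathcal M$ and need not be safe.

\subsection{SPI with Baseline Bootstrapping}

SPIBB optimizes the policy in the maximum likelihood model, subject to $\pi_I(a\mid s)=\pi_b(a\mid s)$ at all pairs with fewer than $\Nmin$ samples. For a loss $\zeta$ in discounted reward, the threshold stated in~\cite{Wienhoft23} is
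\begin{equation}\label{eq:threshold}
\Nmin^{\mathsf{2s}}=\frac{32\Vmax^2}{\zeta^2(1-\gamma)^2}\log\frac{8|S|^2|A|^2}{\delta}.
\end{equation}
We quote it for comparison only. None of our proofs relies on it.

\subsection{Room for Improvement}

Let $V(s)$ and $Q(s,a)$ be the success probabilities of $\pi_b$ from $s$ and from $(s,a)$, with $V(\top)=1$ and $V(\bot)=0$. Under $\pi_b$, let $h(s)$ be the probability of visiting $s$, and let $g(s)$ be the expected number of visits to $s$ when starting in $s$. Then $\mu(s)=h(s)g(s)$ is the expected number of visits from $\iota$, and $L=\sum_s\mu(s)$ is the expected path length. Sums over states include only those with $h(s)>0$. We set
\[
v(s)=\sum_a\pi_b(a\mid s)\big(Q(s,a)-V(s)\big)^2,\qquad
\alpha(s)=\sum_a\pi_b(a\mid s)\,\big|Q(s,a)-V(s)\big|.
\]

\begin{definition}[Influence and coverage]
The \emph{influence} of an instance is $\infl=\sum_s\mu(s)v(s)$. A policy is \emph{$C$-covered} if its expected number of visits to each pair $(s,a)$ is at most $C\mu(s)\pi_b(a\mid s)$.
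\end{definition}

The influence is the part of the variance of the outcome that comes from the choice of actions. It vanishes exactly when $\pi_b$ is optimal among the policies that use only its actions. It is an aggregated version of Russo's action-influence $v(s)/V(s)^2$~\cite{Russo26}. Coverage is the usual single-policy concentrability~\cite{Rashidinejad21}.

\begin{lemma}\label{lem:basic}
We have $\infl\le1/4$ and $g(s)v(s)\le V(s)$ for all $s$. If a $C$-covered policy has performance at least $\rho_b+\Delta$, then $\sum_s\mu(s)\alpha(s)\ge2\Delta/C$.
\end{lemma}

\noindent All proofs are in Appendix~\ref{app:proofs}.

\section{Replaying Successful Paths}\label{sec:replay}

We first define the policy and then the two transformations that we use to analyze it. Neither transformation is computed by the algorithm. In this section we assume $\rho_b>0$.

\subsection{From Data Set to Replay Policy}

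\begin{definition}[Replay policy]
Read the successful paths of $\data$ one after another. The \emph{script} of a state $s$ is the list of actions taken in $s$, in the order in which they are read. Let $N_s$ be its length. On its $j$-th visit to $s$, the \emph{replay policy} $\pi_\data$ plays the $j$-th action of the script of $s$ if $j\le N_s$. Such a step is \emph{scripted}. Otherwise it draws an action from $\pi_b(\cdot\mid s)$.
\end{definition}

The scripts are built in one pass over the data, and execution needs one counter per state.

It is not obvious that this policy is safe. A path may succeed by luck, and replay repeats the actions without repeating the luck. Moreover, the deployed path can visit states in a different order than the data did. Whether one state has a script then depends on actions that are yet to be replayed elsewhere, so we cannot argue one step at a time.

\subsection{The Success-Conditioned MDP}

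On the states with $V(s)>0$ and the actions with $\pi_b(a\mid s)Q(s,a)>0$, define
\[
\pi^+(a\mid s)=\frac{\pi_b(a\mid s)Q(s,a)}{V(s)},\qquad
P^+(s'\mid s,a)=\frac{P(s'\mid s,a)V(s')}{Q(s,a)}.
\]
This is Doob's transform, and we call the resulting MDP $M^+$. The factors telescope. For a path segment $\tau$ of $M^+$ from $s$ to $s'$,
\begin{equation}\label{eq:doob}
\prob_{\pi^+,M^+}(\tau)=\prob_{\pi_b,M}(\tau)\,\frac{V(s')}{V(s)}.
\end{equation}
Thus $\pi^+$ reaches $\top$ almost surely from every state of $M^+$, and its paths are distributed as the successful paths of $\pi_b$. We write
\[
\kappa(s)=\sum_a\pi^+(a\mid s)\log\frac{\pi^+(a\mid s)}{\pi_b(a\mid s)}\ \ge\ 0
\]
for the Kullback--Leibler divergence at $s$, and set $\kappa(s)=0$ if $V(s)=0$.

The \emph{test path} for $\data$ runs in $M^+$. It follows the scripts of $\data$ and draws from $\pi^+$ at unscripted steps.

\begin{lemma}[Change of measure]\label{lem:measure}
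Let $W$ be the product of $\pi^+(a_t\mid s_t)/\pi_b(a_t\mid s_t)$ over the scripted steps $t$ of the test path. Then $\rho(\pi_\data)=\rho_b\,\Exp[W\mid\data]>0$.
\end{lemma}

\subsection{Data-set Transformation}\label{sec:tapes}

Condition on the number $k$ of successful paths, and write $\Exp_k$ for the conditional expectation. We generate these paths and the test path together. Give each state $s$ of $M^+$ a \emph{tape} $\omega_s[1],\omega_s[2],\dots$ of independent draws from $\pi^+(\cdot\mid s)$. Run $k$ paths in $M^+$ one after another, where each visit to $s$ takes the next unread action from the tape of $s$. Then rewind all tapes and run one more path, with fresh randomness for its transitions. This last path is the test path. Let $N'_s$ be its number of visits to $s$.

Whether a tape entry is read does not depend on its content. This holds for the data and for the test path, in whatever order they visit the states. Each entry read by both therefore contributes $\kappa(s)$ to the expectation of $\log W$.

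\begin{lemma}[Replay is lossless]\label{lem:lossless}
For every $k\ge0$,
\[
\Exp_k\Big[\log\frac{\rho(\pi_\data)}{\rho_b}\Big]\ \ge\ \sum_s\kappa(s)\,\Exp_k[\min\{N_s,N'_s\}].
\]
In particular, $\Exp_k[\rho(\pi_\data)]\ge\rho_b$.
\end{lemma}

To obtain a gain, we must exclude that the scripts steer the test path away from the states visited by the data. We do so by applying Lemma~\ref{lem:lossless} a second time, to an auxiliary MDP in which success means \emph{avoiding} certain visits to $s$. If the data avoided them, the test path tends to avoid them too. Visits by the data and by the test path are thus positively correlated.

\begin{lemma}[Overlap]\label{lem:overlap}
Let $V(s)>0$ and $h^+(s)=h(s)V(s)/\rho_b$. Then
\[
\Exp_k[\min\{N_s,N'_s\}]\ \ge\ \frac{g(s)h^+(s)}2\Big(1-\big(1-h^+(s)/2\big)^k\Big).
\]
\end{lemma}

\begin{theorem}[Logarithmic improvement]\label{thm:log}
If $\data$ consists of $m$ paths, then
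\[
\rho_b\,\Exp\Big[\log\frac{\rho(\pi_\data)}{\rho_b}\Big]\ \ge\ \Gamma_m:=\frac12\sum_s\mu(s)V(s)\kappa(s)\,\frac{m\,h(s)V(s)}{2+m\,h(s)V(s)}.
\]
\end{theorem}

Here $mh(s)V(s)$ is the expected number of successful paths through $s$. A rarely visited state contributes in proportion to this number, however small it is.

\section{SPI with Replay Policies}\label{sec:guarantees}

Theorem~\ref{thm:log} controls the logarithm of the performance, and so it also limits the risk of a poor outcome. We turn this into a guarantee of the usual form. Split $n=Bm$ paths into $B$ blocks of size $m$. The \emph{mixed replay policy} picks a block uniformly at the start of each run and follows the replay policy of that block. If $\rho_b=0$, we set $\Gamma_m=0$.

\begin{theorem}[Threshold-free improvement guarantee]\label{thm:spi}
On every instance and for all $B,m\ge1$, the mixed replay policy $\pi_I$ has gain at least $\Gamma_m$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
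\[
\rho(\pi_I)\ \ge\ \rho_b+\Gamma_m-\frac{\log(1/\delta)}{B}.
\]
Moreover,
\begin{equation}\label{eq:gain-infl}
\Gamma_m\ \ge\ \frac{m\infl^2}{4m\infl+8|S|},
\end{equation}
and if a $C$-covered policy has performance at least $\rho_b+\Delta$ with $\Delta>0$, then
\begin{equation}\label{eq:gain-cov}
\Gamma_m\ \ge\ \frac{m\Delta^2}{C^2\big(mL+2\sum_sg(s)\big)}.
\end{equation}
\end{theorem}

Hence $B=\lceil\log(1/\delta)/\zeta\rceil$ blocks give a $(\zeta,\delta)$-safe algorithm, and a block may consist of one path. For horizon $H$ we have $L\le H$ and $g(s)=1$. For discounted MDPs, both $L$ and $g(s)$ are at most $1/(1-\gamma)$.

In acyclic MDPs the scripts can be replaced by frequencies. This gives a finite-sample guarantee for behavior cloning on the successful paths.

\begin{corollary}[Memoryless policies]\label{cor:cloning}
Let $M$ be acyclic. Let $\hat\pi_\data(\cdot\mid s)$ be the empirical distribution of the script of $s$ if $N_s>0$, and $\pi_b(\cdot\mid s)$ otherwise. Theorems~\ref{thm:log} and~\ref{thm:spi} remain true with $\hat\pi_\data$ in place of $\pi_\data$.
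\end{corollary}

\subsection{Optimality of Replay}\label{sec:optimal}

From now on, $|S|\ge3$ and $|A|\ge2$. Let $\mathcal M(\infl)$ be the class of all instances over $S$ and $A$ with influence at least $\infl$. It contains MDPs with arbitrary cycles and arbitrarily long paths.

\begin{theorem}[Minimax gain for a given influence]\label{thm:influence}
For all $n\ge1$ and $0<\infl\le1/4$,
\[
\frac1{12}\min\Big\{\infl,\frac{n\infl^2}{|S|}\Big\}\ \le\ \Gain_n(\mathcal M(\infl))\ \le\ 32\min\Big\{\infl,\frac{n\infl^2}{|S|}\Big\}.
\]
The replay policy, which is lossless and has no parameters, attains the lower bound.
\end{theorem}

All our upper bounds on the gain use one family of MDPs with horizon three. Let $K=\lfloor(|S|-1)/2\rfloor\ge|S|/4$. The family $\mathcal F(p,c,\varepsilon)$ has states $\iota,u_1,\dots,u_K,z_1,\dots,z_K$, and $\pi_b$ is uniform over the enabled actions. A \emph{fair end} is a move to $\top$ or $\bot$ with probability $1/2$ each.
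\begin{itemize}
\item The only action in $\iota$ leads to a uniformly random $u_i$ with probability $p$, and to a fair end otherwise.
\item State $u_i$ has $c$ actions. An unknown action $o_i$ leads to a uniformly random $z_j$, and the others lead to a fair end.
\item State $z_j$ has actions $a\in\{-1,1\}$. Action $a$ leads to $\top$ with probability $1/2+a\theta_j\varepsilon$ and to $\bot$ otherwise, where $\theta_j\in\{-1,1\}$ is unknown.
\end{itemize}
Every member has $\rho_b=1/2$ and influence $p\varepsilon^2/c$. Its optimal policy is $2c$-covered and has performance $1/2+p\varepsilon$.

\begin{lemma}[Limits of improvement]\label{lem:upper}
Let $0<p\le1$ and $0<\varepsilon\le1/2$.
\begin{enumerate}
\item[(a)] With $x=np/K$, we have $\Gain_n(\mathcal F(p,1,\varepsilon))\le p\varepsilon\min\{1,\,2\varepsilon x,\,3\varepsilon\sqrt x\}$.
\item[(b)] If $n\le|S|$ and $c\le|S|/2$, then $\Gain_n(\mathcal F(1,c,\varepsilon))\le14\,n\varepsilon^2/(c^2K)$.
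\end{enumerate}
\end{lemma}

\subsection{The Learning Curve under Coverage}

Let $\mathcal M(H,C,\Delta)$ be the class of instances over $S$ and $A$ with horizon $H$ in which some $C$-covered policy has performance at least $\rho_b+\Delta$. In this class, a large data set can reveal small differences between actions that replay exploits only weakly. We amplify them by a majority vote.

The \emph{duel policy} picks one of the $H$ steps uniformly and follows $\pi_b$ at all other steps. At the chosen step, in state $s$, it draws two actions $a,a'$ independently from $\pi_b(\cdot\mid s)$. If they coincide, it plays that action. Otherwise, each path of $\data$ that took an action $\bar a\in\{a,a'\}$ in $s$ is admitted independently with probability
\[
\min\{\pi_b(a\mid s),\pi_b(a'\mid s)\}\big/\pi_b(\bar a\mid s).
\]
An admitted path votes for $\bar a$ if it was successful, and for the other action if not. The policy plays the winner, with ties broken by a fair coin.

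\begin{lemma}[Gain of the duel policy]\label{lem:duel}
The duel policy is lossless on all instances with horizon $H$. For $C\ge2$, its gain on $\mathcal M(H,C,\Delta)$ is at least
\[
\frac{\Delta^2}{12HC^2}\Big(\Delta+\frac{|S||A|}{n}+\sqrt{\frac{H|S||A|}{n}}\Big)^{-1}.
\]
\end{lemma}

\begin{theorem}[Minimax gain under coverage]\label{thm:coverage}
Let $H\ge3$, $C\ge2$ and $0<\Delta\le1/2$.
\begin{enumerate}
\item[(a)] If $n\le|S|/H$ and $C\le\min\{|S|,|A|\}$, then
\[
\Gain_n(\mathcal M(H,C,\Delta))=\Theta\Big(\frac{n\Delta^2}{C^2|S|}\Big)
\]
with absolute constants. The replay policy attains this order.
\item[(b)] For all $n\ge1$,
\[
\Gain_n(\mathcal M(H,C,\Delta))=\Theta\Big(\min\Big\{\Delta^2\frac n{|S|},\ \Delta^2\sqrt{\frac n{|S|}},\ \Delta\Big\}\Big)
\]
with constants that depend only on $H$, $C$ and $|A|$, and polynomially so. The duel policy attains this order.
\end{enumerate}
\end{theorem}

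\paragraph{Comparison of the Regimes.}
Fix $H$, $C$ and $|A|$. The optimal gain grows linearly until there is about one path per state. It then grows like $\sqrt n$ until $n\approx|S|/\Delta^2$. Pessimistic methods guarantee a gain of $\Delta-\tilde O(\sqrt{|S|/n})$~\cite{Rashidinejad21,Li24}, which becomes positive only at the end of this curve.

Count thresholds miss the beginning of the curve however they are tuned. On $\mathcal F(1,1,\Delta)$, SPIBB can change the policy in $z_j$ only if both actions have $\Nmin$ samples. Its gain is therefore at most
\begin{equation}\label{eq:spibb-gain}
\Delta\binom{n}{2\Nmin}K^{-2\Nmin}\ \le\ \Delta\,\frac{(n/K)^{2\Nmin}}{(2\Nmin)!}.
\end{equation}
Even for $\Nmin=1$ this is quadratic in $n/|S|$, whereas the optimal gain is linear.

\section{Example Comparison}\label{sec:example}

\paragraph{Data needed for the guarantee.}
Take the parameters used in~\cite{Wienhoft23}: $|S|=100$, $|A|=4$, $\Vmax=1$, $\gamma=0.95$ and $\zeta=\delta=0.1$. Equation~\eqref{eq:threshold} requires about $2\cdot10^7$ samples of a pair before the policy may change there. By~\eqref{eq:discount} and Theorem~\ref{thm:spi}, mixed replay loses at most $2\Vmax\log(1/\delta)/B$ in discounted reward with probability $1-\delta$. It meets the same $\zeta$ and $\delta$ with $47$ paths in total, and it may change the policy in every state on a successful path. This number is the same for all $|S|$, $|A|$ and $\gamma$.

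\paragraph{Gain from a small data set.}
Consider $\mathcal F(1,1,1/4)$ with $K=n=1000$. Replay from $m$ paths gains exactly $2\varepsilon^2(1-(1-1/(2K))^m)$. This is about $0.049$ with a single block. It is about $0.0025$ with $24$ blocks of $41$ paths, which certifies $\zeta=\delta=0.1$ for the success probability. By Lemma~\ref{lem:upper}, no algorithm can guarantee more than $0.125$. By~\eqref{eq:spibb-gain}, SPIBB with $\Nmin=5$ gains less than $10^{-7}$.

\paragraph{Discussion.}
Our results have three limitations. First, optimality is in the minimax sense. Replay and duel policies perform one improvement step and do not converge to an optimal policy, so planning remains preferable when data is abundant. Second, certifying a given $\zeta$ and $\delta$ can reduce the gain by a factor of order $B$, and we do not claim that this dependence is optimal. Third, Theorem~\ref{thm:coverage}(b) does not determine the dependence on $H$, $C$ and $|A|$.

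\section{Related Work}\label{sec:related}

Existing SPI methods rest on importance sampling~\cite{Thomas15}, robust models~\cite{Petrik16} or count thresholds~\cite{Laroche19,Wienhoft23,Engelen26}. Scholl et al.~\cite{Scholl22} document how much data such guarantees require. Sharma et al.~\cite{Sharma25} replace the size of the model in the bound by the number of frequently observed pairs, but keep a threshold. Pessimistic methods are minimax optimal up to logarithms for finding a near-optimal policy~\cite{Li24}. Bastani et al.~\cite{Bastani26} study the sample complexity of finding an improving policy in one-step problems. We instead characterize the size of the improvement as a function of the amount of data.

That the exact policy $\pi^+$ improves on $\pi_b$ is known from the expectation-maximization view of RL~\cite{Dayan97,Toussaint06}, from which we also take the use of Jensen's inequality. The closest work is that of Russo~\cite{Russo26}, who identifies the improvement of $\pi^+$ with action-influence. For finite data, he bounds the performance gap to $\pi^+$ through the estimation error of the learned policy. Our guarantees have no estimation error term, and they hold when $\pi^+$ cannot be estimated in most states.

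Repeating successful action sequences is the idea of episodic control~\cite{Lengyel07}. Rajaraman et al.~\cite{Rajaraman20} analyze finite-horizon imitation through tables of pre-drawn actions and a policy that copies the first recorded action in each state. Tapes at the states of a Markov chain are familiar from Wilson's algorithm~\cite{Wilson96}. To our knowledge, their use for finite-sample improvement in Lemmas~\ref{lem:lossless} and~\ref{lem:overlap} is new.

For one-step problems, rules that never lose in expectation are known as improving or absolutely expedient~\cite{Schlag98,Borgers04}. The duel policy combines such a rule with the performance difference argument of Kakade and Langford~\cite{Kakade02}. Monotone learning~\cite{Bousquet22} is a related requirement in classification.

\section{Conclusion}\label{sec:conclusion}

Safe policy improvement does not require an accurate estimate of any part of the model. Replaying successful paths is lossless in every MDP, admits a high-probability guarantee free of all model parameters, and attains the minimax gain for a given influence at every data set size. Two questions remain open: whether memoryless policies can achieve the same in MDPs with cycles, and whether the whole learning curve under coverage is independent of the horizon.

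\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Under $\pi_b$, the sequence $V(s_0),Q(s_0,a_0),V(s_1),\dots$ is a bounded martingale that ends at the indicator of success. Its expected squared increments therefore sum to $V(s_0)(1-V(s_0))$. Each choice of an action in state $s$ contributes $v(s)$ to this sum. Starting in $\iota$ gives $\infl\le1/4$. Starting in $s$ gives $g(s)v(s)\le V(s)$.

Let $\pi$ be $C$-covered, with expected visit counts $\mu^\pi(s,a)$. Its expected path length is finite, so we may telescope $V$ along its path:
\[
\rho(\pi)-\rho_b=\sum_{s,a}\mu^\pi(s,a)\big(Q(s,a)-V(s)\big)\le C\sum_{s,a}\mu(s)\pi_b(a\mid s)\big(Q(s,a)-V(s)\big)_+=\frac C2\sum_s\mu(s)\alpha(s).
\]
The last step uses that $Q(s,\cdot)-V(s)$ has mean zero under $\pi_b(\cdot\mid s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Fix $\data$. Every action in a script occurs on a successful path and is thus enabled in $M^+$. The test path has finitely many scripted steps and follows $\pi^+$ otherwise, so it reaches $\top$ almost surely.

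A successful path of $\pi_\data$ has positive probability under $\pi_b$, and so it is a path of $M^+$. Let $\tau$ be a successful path of $M^+$. If it disagrees with the scripts, it has probability zero both under $\pi_\data$ and as a test path. Otherwise these two probabilities are, respectively,
\[
\frac{\prob_{\pi_b,M}(\tau)}{\prod_{t\text{ scripted}}\pi_b(a_t\mid s_t)}
\qquad\text{and}\qquad
\frac{\prob_{\pi^+,M^+}(\tau)}{\prod_{t\text{ scripted}}\pi^+(a_t\mid s_t)}.
\]
By~\eqref{eq:doob}, the first is $\rho_bW(\tau)$ times the second. Summing over $\tau$ gives the identity, and $W>0$ gives positivity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lossless}]
We first check that the construction of Section~\ref{sec:tapes} has the right distribution. The first $k$ paths read a new tape entry at every step. They are therefore independent paths of $\pi^+$ in $M^+$, that is, independent successful paths of $\pi_b$. The script of $s$ is $\omega_s[1],\dots,\omega_s[N_s]$. The event that these paths equal a given list depends only on their transition randomness and on the entries read by that list. Given the paths, the remaining entries are thus still independent draws from $\pi^+$. Hence the last path is a test path.

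By Lemma~\ref{lem:measure} and Jensen's inequality, $\log(\rho(\pi_\data)/\rho_b)\ge\Exp[\log W\mid\data]$. The scripted steps correspond to the entries read both before and after rewinding, so
\[
\log W=\sum_s\sum_{j\ge1}\mathbf 1[N_s\ge j]\,\mathbf 1[N'_s\ge j]\,\log\frac{\pi^+(\omega_s[j]\mid s)}{\pi_b(\omega_s[j]\mid s)}.
\]
The data paths do not read $\omega_s[j]$ before their $j$-th arrival in $s$. Thus $\mathbf 1[N_s\ge j]$ is a function of the other tape entries and the transition randomness. The same holds for $\mathbf 1[N'_s\ge j]$. The product of the two indicators is therefore independent of $\omega_s[j]$, and the term $(s,j)$ has expectation $\kappa(s)\,\prob_k(\min\{N_s,N'_s\}\ge j)$.

The logarithms take finitely many finite values and $\Exp_k[\sum_sN_s]<\infty$, so we may sum these expectations. This proves the first claim. The second follows from $\kappa\ge0$ and $x-1\ge\log x$.
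\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Fix $s$ and let $q=1/g(s)$. Mark each entry of the tape of $s$ independently with probability $q$. Marks do not affect the paths. Let $F$ be the event that one of the $k$ data paths reads a marked entry, and let $F'$ be the event that the test path does. Both events occur exactly when one of the first $\min\{N_s,N'_s\}$ entries is marked. A union bound gives
\begin{equation}\label{eq:marks}
\prob_k(F\cap F')\le q\,\Exp_k[\min\{N_s,N'_s\}].
\end{equation}

Let $p$ be the probability that a single path of $\pi^+$ in $M^+$ reads a mark. By~\eqref{eq:doob}, such a path visits $s$ with probability $h^+(s)$. It returns from $s$ to $s$ with the same probability as under $\pi_b$, namely $1-1/g(s)=1-q$. Therefore
\[
p=h^+(s)\,\frac{q}{1-(1-q)^2}=\frac{h^+(s)}{2-q}\ \ge\ \frac{h^+(s)}2.
\]
The data paths with their marks are independent, so $\prob_k(F^c)=(1-p)^k$. Viewed on its own, the test path reads independent tape entries, so $\prob_k(F')=p$.

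We claim that
\begin{equation}\label{eq:correlation}
\prob_k(F'\cap F^c)\le p\,\prob_k(F^c).
\end{equation}
This is trivial for $p=1$, so let $p<1$. Build an MDP $M'$ from $M^+$ by adding a new action in $s$ that leads to $\bot$. Let $\pi'$ play this action in $s$ with probability $q$ and follow $\pi^+$ otherwise. We interpret a marked entry as the new action. Then $(M',\pi')$ is an instance whose behavior policy has performance $1-p>0$.

Given $F^c$, the data paths are $k$ independent successful paths of this instance. Given also these paths, the entries they read are unmarked and form the scripts, and all other entries are independent draws from $\pi'$. The test path, stopped at its first mark, is thus a path of the replay policy of the instance $(M',\pi')$. It is successful exactly when $F'$ does not occur. Lemma~\ref{lem:lossless}, applied to $(M',\pi')$, gives $\prob_k(F'^c\mid F^c)\ge1-p$. This proves~\eqref{eq:correlation}.

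It follows that $\prob_k(F\cap F')\ge p\,(1-(1-p)^k)$. This expression increases with $p$, so~\eqref{eq:marks} and $p\ge h^+(s)/2$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
The number $k$ of successful paths is binomial with parameters $m$ and $\rho_b$. With $x_s=h(s)V(s)/2$, we have
\[
\Exp\big[(1-h^+(s)/2)^k\big]=(1-x_s)^m\le\frac1{1+mx_s}.
\]
Also $\rho_b\,g(s)h^+(s)=\mu(s)V(s)$. Combining Lemmas~\ref{lem:lossless} and~\ref{lem:overlap} and averaging over $k$ gives
\[
\rho_b\,\Exp\Big[\log\frac{\rho(\pi_\data)}{\rho_b}\Big]\ge\frac12\sum_s\mu(s)V(s)\kappa(s)\frac{mx_s}{1+mx_s}=\Gamma_m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spi}]
If $\rho_b=0$, then $\pi_I=\pi_b$ and $\infl=0$, and no covered policy is better than $\pi_b$. So let $\rho_b>0$.

\emph{Safety.} Let $X_1,\dots,X_B\in(0,1]$ be the performances of the replay policies of the blocks. They are independent, and $\rho(\pi_I)$ is their average. Since $x-\rho_b\ge\rho_b\log(x/\rho_b)$, Theorem~\ref{thm:log} shows that the gain is at least $\Gamma_m$.

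The function $f(x)=1-\rho_b\log(x/\rho_b)-e^{\rho_b-x}$ vanishes at $\rho_b$. Its derivative is
\[
f'(x)=\frac{e^{\rho_b}}x\big(xe^{-x}-\rho_be^{-\rho_b}\big),
\]
which has the sign of $x-\rho_b$ on $(0,1]$. Hence $f\ge0$ on this interval, and Theorem~\ref{thm:log} gives
\[
\Exp\big[e^{\rho_b-X_i}\big]\le1-\Gamma_m\le e^{-\Gamma_m}.
\]
By independence, $\Exp[\exp(B(\rho_b+\Gamma_m-\rho(\pi_I)))]\le1$. Markov's inequality yields the high-probability bound.

\emph{Bound~\eqref{eq:gain-infl}.} We may assume $\infl>0$. States with $V(s)=0$ have $v(s)=\alpha(s)=0$, and we omit them. We also drop the argument $s$. The function $x\log x$ has second derivative at least $1$ on $(0,1]$, so
\[
V\kappa=\sum_a\pi_b(a\mid s)\,Q(s,a)\log Q(s,a)-V\log V\ \ge\ v/2.
\]
The Cauchy--Schwarz inequality now gives
\[
\Gamma_m\ge\frac14\sum_s\frac{\mu v}{1+2/(mhV)}\ge\frac14\cdot\frac{\infl^2}{\infl+\frac2m\sum_sgv/V}.
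\]
By Lemma~\ref{lem:basic}, the last sum is at most $|S|$.

\emph{Bound~\eqref{eq:gain-cov}.} The $L_1$-distance between $\pi^+(\cdot\mid s)$ and $\pi_b(\cdot\mid s)$ is $\alpha/V$. Pinsker's inequality gives $\kappa\ge\alpha^2/(2V^2)$. Using $V\le1$ and then the Cauchy--Schwarz inequality,
\[
\Gamma_m\ge\frac14\sum_s\frac{\mu\alpha^2}{1+2/(mh)}\ge\frac14\cdot\frac{(\sum_s\mu\alpha)^2}{L+\frac2m\sum_sg}.
\]
Finally, $\sum_s\mu\alpha\ge2\Delta/C$ by Lemma~\ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cloning}]
Condition on $k$ and on the number of occurrences of each transition in the successful paths. For each state, list the pairs of action and successor with which these paths leave it. The lists determine the paths.

Any reordering of the lists again describes $k$ successful paths. Indeed, induction along a topological order shows that each state receives exactly as many arrivals as its list has entries. All these data sets have the same probability, because that probability depends only on the transition counts. Hence the lists are ordered uniformly and independently, and the first actions of the nonempty scripts are independent draws from $\hat\pi_\data(\cdot\mid s)$.

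A path visits each state at most once. The conditional expectation of $\rho(\pi_\data)$ is therefore $\rho(\hat\pi_\data)$. Jensen's inequality gives $\Exp[\log\rho(\hat\pi_\data)]\ge\Exp[\log\rho(\pi_\data)]$, so Theorem~\ref{thm:log} holds for $\hat\pi_\data$. The proof of Theorem~\ref{thm:spi} then applies unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Draw all $o_i$ and $\theta_j$ independently and uniformly. It suffices to bound the average gain under this prior. The likelihood of $\data$ factorizes over the parameters, so they remain independent given $\data$. For any policy $\pi$,
\[
\rho(\pi)-\frac12=\frac{p\varepsilon}{K^2}\sum_{i,j}\pi(o_i\mid u_i)\,\theta_j\,\bar a(i,o_i,j),
\]
where $\bar a(i,o_i,j)\in[-1,1]$ is the mean action in $z_j$ after the history through $u_i$ and $o_i$. The posterior mean of this quantity is at most $p\varepsilon\,U(\data)\,T(\data)$, where
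\[
U(\data)=\frac1K\sum_i\max_a\prob(o_i=a\mid\data),\qquad T(\data)=\frac1K\sum_j\big|\Exp[\theta_j\mid\data]\big|.
\]
Let a visit to $z_j$ with action $a$ score $a$ if the path succeeds and $-a$ otherwise. A score has mean $2\varepsilon\theta_j$. Let $Z_j$ be the sum of the scores at $z_j$. For $\varepsilon<1/2$, Bayes' rule gives $\Exp[\theta_j\mid\data]=\tanh(Z_j\operatorname{artanh}(2\varepsilon))$. Since $\tanh$ is subadditive on $[0,\infty)$ and $Z_j$ is an integer,
\begin{equation}\label{eq:posterior}
\big|\Exp[\theta_j\mid\data]\big|\le2\varepsilon|Z_j|.
\end{equation}
For $\varepsilon=1/2$ this is immediate, as $Z_j=0$ only if $z_j$ was not visited.

(a) For $c=1$ we have $U=1$, and each $z_j$ is visited $x$ times in expectation. Hence $\Exp|Z_j|\le x$ and $\Exp[Z_j^2]\le x+4\varepsilon^2x^2$. The first bound gives $\Exp[T]\le2\varepsilon x$. If $4\varepsilon^2x\le1$, the second gives $\Exp[T]\le2\varepsilon\sqrt{2x}\le3\varepsilon\sqrt x$. Otherwise $3\varepsilon\sqrt x>1\ge T$.

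(b) Let $Y_l$ indicate that path $l$ reaches some $z_j$. By~\eqref{eq:posterior}, $T\le(2\varepsilon/K)\sum_lY_l$. The variable $Y_l$ has mean $1/c$ whatever the parameters are, so it is independent of the data set $\data_{-l}$ without path $l$. Removing one path changes only one term of $U$. Thus
\[
\Exp[Y_l\,U(\data)]\le\frac1c\Big(\frac1K+\Exp[U(\data_{-l})]\Big).
\]
The actions tried in $u_i$ are independent of $o_i$. If $t$ distinct actions are tried, the best guess of $o_i$ is correct with probability at most $(t+1)/c$. Since $\Exp[t]\le n/K\le4$, we get $\Exp[U(\data_{-l})]\le5/c$. Also $1/K\le2/c$. The gain is therefore at most $\varepsilon\cdot(2\varepsilon/K)\cdot7n/c^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:influence}]
The right-hand side of~\eqref{eq:gain-infl} increases with the influence. For $B=1$ and $m=n$ it is at least $\frac1{12}\min\{\infl,n\infl^2/|S|\}$. Conversely, $\mathcal F(4\infl,1,1/2)\subseteq\mathcal M(\infl)$. Lemma~\ref{lem:upper}(a) bounds the gain on this family by $\min\{2\infl,\,8n\infl^2/K\}$, and $K\ge|S|/4$.
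\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
Consider a state $s$ and an ordered pair $a\ne a'$ of actions in the support of $\pi_b(\cdot\mid s)$. Set
\[
w=\mu(s)\pi_b(a\mid s)\pi_b(a'\mid s),\quad d=|Q(s,a)-Q(s,a')|,\quad x=2n\mu(s)\min\{\pi_b(a\mid s),\pi_b(a'\mid s)\}.
\]
A path visits $s$ at most once, so the number $k$ of votes is binomial with mean $x$. An admitted path is equally likely to have taken $a$ or $a'$. Given $k$, the votes are therefore independent, and each is for the better action with probability $(1+d)/2$. Let $(1+\beta)/2$ be the probability that the better action wins. The expected $Q$-value of the winner then exceeds the average of the two $Q$-values by $d\beta/2$. As the policy deviates at a single uniformly chosen step, its gain equals
\begin{equation}\label{eq:duel}
\frac1{2H}\sum_{s,a,a'}w\,d\,\beta.
\end{equation}

\emph{A single duel.} Let $\beta_k$ be the value of $\beta$ given $k$ votes, so $\beta_0=0$. A majority of $2l+2$ votes with fair tie-breaking has the same distribution as the majority after discarding a random vote. Hence $\beta_{2l+2}=\beta_{2l+1}$. Differentiating the binomial tail gives
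\[
\beta_{2l+1}=(2l+1)\binom{2l}{l}4^{-l}\int_0^d(1-y^2)^l\,dy.
\]
The factor before the integral is at least $\sqrt{l+1}$, because $\binom{2l}l4^{-l}\ge1/(2\sqrt l)$ for $l\ge1$. Using $(1-y^2)^l\ge1-ly^2$ and integrating up to $\min\{d,1/\sqrt{l+1}\}$, we obtain
\[
\beta_k\ge\tfrac23\min\big\{1,d\sqrt{k/2}\big\}.
\]
Since $\Exp[k^2]\le x+x^2$, the Paley--Zygmund inequality gives $\prob(k>x/2)\ge\min\{1,x\}/8$. On this event, $k\ge\max\{1,x\}/2$. With $\phi=\min\{x,\sqrt x\}$, it follows that
\[
\beta\ge\tfrac1{24}\min\{1,d\phi\}.
\]
In particular~\eqref{eq:duel} is nonnegative, so the duel policy is lossless.

\emph{Summing over duels.} Let $D=\sum wd$. By Jensen's inequality and Lemma~\ref{lem:basic}, $D\ge\sum_s\mu(s)\alpha(s)\ge2\Delta/C$. We have $d\min\{1,d\phi\}\ge d^2/(d+1/\phi)$. By the Cauchy--Schwarz inequality, \eqref{eq:duel} is thus at least
\[
\frac1{48H}\cdot\frac{D^2}{D+\sum w/\phi}.
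\]
Now $1/\phi\le1/x+1/\sqrt x$ and $\sum w\le H$. Furthermore,
\[
\sum\frac wx\le\sum_{s,a,a'}\frac{\pi_b(a\mid s)+\pi_b(a'\mid s)}{2n}\le\frac{|S||A|}n,\qquad
\sum\frac w{\sqrt x}\le\sqrt{\sum w\cdot\sum\frac wx}\le\sqrt{\frac{H|S||A|}n}.
\]
The bound increases with $D$, so we may substitute $D=2\Delta/C$. The claim follows from $2\Delta/C\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
(a) Here $g(s)=1$ and $nL\le nH\le|S|$. By~\eqref{eq:gain-cov} with $m=n$, replay gains at least $n\Delta^2/(3C^2|S|)$. Conversely, let $c=\lfloor C/2\rfloor\ge C/4$. Then $\mathcal F(1,c,\Delta)\subseteq\mathcal M(H,C,\Delta)$, and Lemma~\ref{lem:upper}(b) bounds the gain by $896\,n\Delta^2/(C^2|S|)$.

(b) Let $\Phi$ be the minimum in the statement. Since $\mathcal F(1,1,\Delta)\subseteq\mathcal M(H,C,\Delta)$, Lemma~\ref{lem:upper}(a) gives $\Gain_n\le8\Phi$. Each of $\Delta$, $|S|/n$ and $\sqrt{|S|/n}$ is at most $\Delta^2/\Phi$. By Lemma~\ref{lem:duel}, the duel policy therefore gains at least
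\[
\frac{\Phi}{12HC^2\big(1+|A|+\sqrt{H|A|}\big)}.\qedhere
\]
\end{proof}

\end{document}
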